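# Adaptivity of SureShrink via a Random Walk

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the adaptivity theorem of Donoho and Johnstone (1995) for *SureShrink*, in the half-sample form for which they state it. The noise is white and Gaussian with known variance, and the wavelet is compactly supported with $r$ null moments. The theorem says that the estimator attains the minimax rate over every Besov ball $B^\sigma_{p,q}(C)$ with $1\le p,q\le\infty$ and $1/p<\sigma<r$. Our proof uses the random half-sample as a symmetrization. Once the data are sorted by size, the cost of estimating the threshold is bounded by a random walk, and the relevant length of the walk is bounded by the risk itself. This gives one oracle inequality, valid for every mean vector, that can be summed directly over resolution levels. The sharp sequence-space theorem also follows, for all $\sigma>(1/p-1/2)_+$.

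KEY WORDS: Besov spaces; Minimax estimation; Oracle inequality; Soft thresholding; Stein unbiased risk estimate; Symmetrization; Wavelets.

## 1. INTRODUCTION

A function $f$ on $[0,1]$ is observed at $N=2^J$ equally spaced points,
$$y_i=f(t_i)+z_i,\qquad t_i=(i-1)/N,\qquad i=1,\dots,N. \tag{1}$$
The errors are independent Gaussian variables whose known variance has been scaled to 1. An estimate of $\mathbf f=(f(t_i))$ has risk $R(\hat{\mathbf f},\mathbf f)=N^{-1}E\|\hat{\mathbf f}-\mathbf f\|^2$, and $R(N;\mathcal F)$ denotes the minimax risk over a class $\mathcal F$.

Donoho and Johnstone (1995), cited below as DJ, proposed to soft threshold the wavelet coefficients of the data, choosing the threshold at each level by Stein's unbiased risk estimate (SURE). Their main theorem states that this procedure, *SureShrink*, is within a constant factor of minimax over a whole range of Besov balls at once.

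Their proof approximates the risk curve by SURE uniformly in the threshold. At a level with $d$ coefficients, the resulting error term is of order $\sqrt d\log^{3/2}d$ whatever the signal. This is too large at fine levels, so those need a second inequality, and the two must be matched. We use instead an error term that shrinks with the signal. There are three ingredients.

1. *Cross-evaluation.* Each half of the data is thresholded at a value chosen from the other half. The risk is therefore exactly the expected SURE of each half, evaluated at the other half's minimizer.
2. *A random walk.* Sort the data by absolute value and record the half to which each belongs. The difference of the two SURE curves is a linear function of the resulting $\pm1$ walk.
3. *A bound on its length.* The walk matters only down to the smaller of the two thresholds. About half of the observations in that stretch survive thresholding, and the expected number of survivors is at most a multiple of $\log d$ times the risk.

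Together these show that the root risk of the half-sample rule exceeds that of the best fixed threshold by $O(\log^2 d)$. This is Proposition 1 of the Appendix, the core of the article.

Section 2 defines the estimator, Section 3 states the results, and Section 4 compares the argument with earlier ones. The Appendix contains all proofs, including the passage to sampled data and the minimax lower bound, which DJ do not prove in their article.

## 2. SURESHRINK

We write $a\lesssim b$ for $a\le cb$, and $a\wedge b$ for $\min(a,b)$. In statements about one level, $c$ depends at most on the cutoff sequence (3). Elsewhere it may also depend on the transform and the smoothness class, but never on the level, sample size, noise level, or signal.

### 2.1 Discrete Wavelet Transform

Fix a compactly supported orthonormal wavelet with $r$ null moments and a coarsest level $L$. The periodic discrete wavelet transform is an orthogonal matrix with $2^L$ coarse rows and further rows $\mathbf W_{j,k}$, for $L\le j<J$ and $0\le k<2^j$. It turns (1) into independent observations $y_{j,k}\sim N(w_{j,k},1)$, where $w_{j,k}=\langle\mathbf W_{j,k},\mathbf f\rangle$. Besides orthogonality we need one property.

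**(W)** There is an integer $B$, independent of $N$ and $j$, such that all but at most $B$ of the rows at level $j$ satisfy the following: $\mathbf W_{j,k}$ vanishes at the sample points outside $Q_{j,k}=[(k-B)2^{-j},(k+B)2^{-j}]$, and is orthogonal to the samples of every polynomial of degree less than $r$.

Indeed, let $H_0$ and $H_1$ be the low-pass and high-pass filter polynomials, and put $m=J-j$. A row that does not wrap around is a shift of the coefficient sequence of $H_1(\zeta^{2^{m-1}})\prod_{l=0}^{m-2}H_0(\zeta^{2^l})$. This sequence has length $O(2^m)$, and the moment condition says that $H_1$ has a zero of order $r$ at 1 (Daubechies 1992). The results below hold for any orthogonal transform with property (W), including orthogonal boundary-adjusted transforms.

### 2.2 Threshold Selection by SURE

Let $\eta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$, with $\eta_\infty=0$. For $x\sim N(\mu,1)$, put $\rho(t,\mu)=E(\eta_t(x)-\mu)^2$. Integration by parts (Stein 1981) gives
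$$\rho(t,\mu)=E\,u(t,x),\qquad u(t,x)=1-2\cdot\mathbf 1\{|x|\le t\}+x^2\wedge t^2. \tag{2}$$

Now let $\mathbf x=\boldsymbol\mu+\mathbf z$, where $\mathbf z$ is standard Gaussian in $\mathbb R^d$ and $d\ge2$ is even. Set $T=\sqrt{2\log d}$. Independently of $\mathbf x$, split the indices uniformly at random into halves $I$ and $I'$. Let $t_I$ be the smallest minimizer over $[0,T]$ of
$$U_I(t)=\sum_{i\in I}u(t,x_i),$$
and define $U_{I'}$ and $t_{I'}$ likewise. The *half-sample rule* $\hat{\boldsymbol\mu}^S$ uses threshold $t_I$ on $I'$ and threshold $t_{I'}$ on $I$.

### 2.3 The Pretest for Sparse Cases

The *fixed rule* $\hat{\boldsymbol\mu}^F$ uses threshold $T$ everywhere. The choice between the two rules depends on a cutoff, either
$$\text{(a)}\ \ \gamma_d=d^{-1/2}\log^{3/2}d\qquad\text{or}\qquad\text{(b)}\ \ \gamma_d=d^{-\gamma},\quad 0<\gamma<\tfrac12. \tag{3}$$
The logarithm in (a) may have base 2 or $e$. DJ print $d^\gamma$ in their Theorems 1 and 2; their Theorem 3 and its proof show that $d^{-\gamma}$ is intended.

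Put $b=d\gamma_d$ and $A=\{\|\mathbf x\|^2\le d+b\}$. The *hybrid rule* $\hat{\boldsymbol\mu}^*$ equals $\hat{\boldsymbol\mu}^F$ on $A$ and $\hat{\boldsymbol\mu}^S$ on $A^c$. Taking $\gamma=1/4$ in case (a), both cutoffs satisfy
$$\sqrt d\lesssim b\lesssim d^{1-\gamma},\qquad \gamma_d\le3,\qquad d\gamma_d^2/\log d\to\infty. \tag{4}$$

*Definition 1.* The *SureShrink* estimate $\hat{\mathbf f}^*$ keeps the coarse coefficients, applies $\hat{\boldsymbol\mu}^*$ to each level $L\le j<J$, and inverts the transform.

Since $T=0$ when $d=1$, level 0 is never shrunk, and we may assume $L\ge1$.

## 3. MAIN ADAPTIVITY RESULT

Let $\Delta^{(r)}_hf(t)=\sum_{i=0}^r(-1)^i\binom ri f(t+ih)$ and $\omega(h)=\|\Delta_h^{(r)}f\|_{L^p[0,1-rh]}$. As in DJ, the Besov ball $B^\sigma_{p,q}(C)$ consists of those $f\in L^p[0,1]$ for which $h^{-\sigma}\omega(h)$ has norm at most $C$ in $L^q((0,1),dh/h)$. For $\sigma>1/p$, samples refer to the continuous version of $f$. The function need not be periodic.

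**Theorem 1.** *Let the wavelet be compactly supported with $r$ null moments, and use either cutoff in (3). For all $1\le p,q\le\infty$, $1/p<\sigma<r$, and $0<C<\infty$,*
$$\sup_{B^\sigma_{p,q}(C)}R(\hat{\mathbf f}^*,\mathbf f)\asymp R(N;B^\sigma_{p,q}(C))\asymp N^{-2\sigma/(2\sigma+1)},\qquad N\to\infty.$$

This contains Theorem 1 of DJ, whose lower limit $\sigma_0$ is at least $1/p$. Their assumption that the wavelet has $r$ continuous derivatives is not needed. The same proof gives their second theorem.

**Theorem 2.** *Use the Haar transform and either cutoff in (3). Let $\mathcal V(C)$ be the class of functions of total variation at most $C$, where $0<C<\infty$. Then*
$$\sup_{\mathcal V(C)}R(\hat{\mathbf f}^*,\mathbf f)\asymp R(N;\mathcal V(C))\asymp N^{-2/3}.$$

### 3.1 Adaptive Estimation in Sequence Space

Suppose that $y_{j,k}\sim N(\theta_{j,k},\varepsilon^2)$ independently, for $j\ge0$ and $0\le k<2^j$. Write $\theta_j$ for level $j$ of $\theta$, and put $s=\sigma+1/2-1/p$. The Besov body $\Theta=\Theta^s_{p,q}(C)$ is the set where $(2^{js}\|\theta_j\|_p)_{j\ge0}$ has $\ell_q$ norm at most $C$. Its minimax threshold risk is
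$$R_T^*(\varepsilon;\Theta)=\inf_{(t_j)}\sup_{\theta\in\Theta}\sum_{j,k}E(\eta_{t_j}(y_{j,k})-\theta_{j,k})^2.$$
Let $\hat\theta^*_j=y_j$ for $j<L$, and $\hat\theta^*_j=\varepsilon\hat{\boldsymbol\mu}^*(y_j/\varepsilon)$ for $j\ge L$.

**Theorem 3.** *Let $0<p,q\le\infty$, $0<C<\infty$, and $\sigma>(1/p-1/2)_+$. For either cutoff in (3),*
$$\sup_\Theta E\|\hat\theta^*-\theta\|^2\le R_T^*(\varepsilon;\Theta)(1+o(1)),\qquad\varepsilon\to0. \tag{5}$$

DJ assume $\sigma>2(1/p-1/2)_+$ for cutoff (a), and $\sigma>2(1/p-1/2)_++\gamma-1/2$ for cutoff (b). Read literally, the second condition also admits some noncompact bodies, with $\sigma\le(1/p-1/2)_+$, on which $R_T^*$ does not tend to zero. These play no part in Theorems 1 and 2. We verify (5) for them at the end of the Appendix.

### 3.2 An Oracle Inequality at a Single Resolution Level

In the setting of Section 2.2, define the ideal threshold risk and the effective number of signals by
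$$\tilde R(\boldsymbol\mu)=\inf_{t\ge0}\sum_i\rho(t,\mu_i),\qquad \kappa(\boldsymbol\mu)=\sum_i(\mu_i^2\wedge1).$$
We do not divide these by $d$.

**Theorem 4.** *For either cutoff in (3), every even $d\ge2$, and every $\boldsymbol\mu\in\mathbb R^d$,*
$$E\|\hat{\boldsymbol\mu}^*-\boldsymbol\mu\|^2\le\tilde R(\boldsymbol\mu)+c(\log d)^4\min\{d\gamma_d,\kappa(\boldsymbol\mu)\}+c(\log d)^{-3/2}. \tag{6}$$

With $d=2^j$, the last term is summable in $j$. In the middle term, $d\gamma_d$ is small enough at coarse levels and $\kappa$ is small enough at fine ones.

## 4. COMPARISON WITH EARLIER PROOFS

The proof in DJ has two uniform deviation bounds, their Propositions 1 and 2. Each needs a grid of thresholds, an exponential inequality at the grid points, and control of the oscillation between them. Here both are replaced by the pathwise inequality (A.6), and SURE is never compared uniformly with its expectation.

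To sum over levels, DJ import modulus of continuity bounds from Donoho, Johnstone, Kerkyacharian, and Picard (1995), and the order of $R_T^*$ from the work published as Donoho and Johnstone (1998). They then choose a dividing level subject to competing constraints, which is the source of their conditions on $s$. Here the summation consists of the two geometric series in (A.8), and none of those results is used.

Inequality (6) also shortens the passage to sampled data, a subject developed by Donoho and Johnstone (1999). A coefficient of any size adds at most 1 to $\kappa$, so the boundary rows of the transform need no analysis.

Johnstone (1999) extended the theory to correlated noise and inverse problems. Cai and Zhou (2009) extended it to block thresholding, again through uniform deviation bounds with a remainder that grows as a power of $d$. We know of no earlier proof for *SureShrink* that avoids such bounds.

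## 5. DISCUSSION

### 5.1 Role of the Pretest

Proposition 1 concerns the half-sample rule with no pretest. It shows that this rule has risk at most $(1+o(1))\tilde R$ whenever $\tilde R/\log^4d\to\infty$, and at most $2\tilde R+c\log^4d$ always. The second bound can replace (6) in the proof of Theorems 1 and 2, so both remain true without the pretest. Since $\log^4d$ is large at practical dimensions, this is consistent with the gains from pretesting in DJ's simulations.

### 5.2 The Full-Sample Variant

For computation DJ prefer a variant that minimizes SURE over all $d$ coordinates, and they announce a proof for it in a note. Their stated theorems concern the half-sample estimator. Our argument relies on the split, and we make no claim about the variant.

### 5.3 Other Literature

Several of the devices used here have a history.

- Random halving is the symmetrization of Vapnik and Chervonenkis (1971). Reading two samples as a random walk goes back to Gnedenko and Korolyuk (1951).
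- Ordering coordinates and applying a maximal inequality is used for linear shrinkers by Li (1986) and Xie, Kou, and Brown (2012).
- Bounding the fluctuation of a risk estimate by the risk itself is familiar for linear estimators (Kneip 1994; Cavalier, Golubev, Picard, and Tsybakov 2002; Cauchois, Ali, and Duchi 2021). Tibshirani and Rosset (2019) bound excess risk by the optimism of minimized SURE, as our first step does. Bellec and Zhang (2021) treat finite families of Lipschitz estimators.
- The bounds (A.2) are of the kind introduced by Donoho and Johnstone (1994). The case $\mu=0$ of (A.3) appears in Jiang and Zhang (2013), who show that false discovery rate thresholds mimic the ideal threshold for sparse means.
- Johnstone and Silverman (2005) and Zhang (2005) obtain broad adaptivity with empirical Bayes estimators.
- The Steklov means of Lemma 1 are standard in approximation theory (DeVore and Lorentz 1993). The lower bound is the usual hypercube argument.

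## 6. CONCLUSION

DJ introduced the half-sample to make each threshold independent of the data to which it is applied. The same split also supplies the randomness needed to control the selection error. Used in this way, it reduces the adaptivity theorem to a bound on a random walk and a few Gaussian inequalities.

## APPENDIX: PROOFS OF THEOREMS 1–4

After some elementary inequalities we prove Theorem 4, then Theorem 3, and then Theorems 1 and 2.

### Elementary Inequalities

Let $x=\mu+z$, where $z\sim N(0,1)$ has density $\phi$.

**(A)** For $0\le t\le t'\le\infty$,
$$(\eta_t(x)-\mu)^2\le(\eta_{t'}(x)-\mu)^2+\eta_t(z)^2. \tag{A.1}$$
If $|x|\le t$, both estimates vanish. If $x>t$, the error on the left is $z-t$. Either this is positive and equals $\eta_t(z)$, or $\eta_{t'}(x)\le\eta_t(x)\le\mu$. The case $x<-t$ is symmetric.

Next,
$$\rho(t,0)\le e^{-t^2/2}(1\wedge2t^{-3}),\qquad \rho(t,\mu)\le\rho(t,0)+(1+t^2)(\mu^2\wedge1). \tag{A.2}$$
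The first bound follows from $\rho(t,0)=2e^{-t^2/2}\int_0^\infty v^2e^{-tv}\phi(v)\,dv$. For the second, use (A.1) with $t'=\infty$ when $|\mu|\le1$, and (2) otherwise.

**(B)** The chance of surviving the threshold is controlled by the risk:
$$P(|x|>t)\lesssim(1+t^2)\rho(t,\mu). \tag{A.3}$$
To see this, note that
$$\frac{P(z>v)}{\phi(v)}=\int_0^\infty e^{-va-a^2/2}\,da\ge\frac{1}{e(1+|v|)},$$
because the integrand is at least $1/e$ for $a\le1/(1+|v|)$. Given $x>t$, the density of $z$ at any $v$ is at most $\phi(v)/P(z>v)$. So the error $z-t$ has conditional density at most $H=e(2+t)$ on $[-1,1]$. It therefore exceeds $1/(4H)$ in absolute value with conditional probability at least $1/2$. Hence $P(x>t)\le32H^2\rho(t,\mu)$, and the same bound holds for $P(x<-t)$.

**(C)** Arrange $d/2$ signs $+1$ and $d/2$ signs $-1$ in uniformly random order. Let $S_k$ be the partial sums, with $S_0=0$, and put $M=\max_{1\le k\le d}|S_k|/\sqrt k$. Then
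$$EM^2\le2\log(2d)+2\lesssim T^2. \tag{A.4}$$
Indeed, the arrangement can be generated by pairing the positions at random and tossing a fair coin to give opposite signs within each pair. Given the pairing, $S_k$ is a sum of at most $k$ independent signs, so $Ee^{\lambda S_k}\le e^{k\lambda^2/2}$. Thus $P(M^2>v)\le1\wedge2de^{-v/2}$, which integrates to (A.4).

### Preparatory Propositions

Let $\Lambda_S,\Lambda_F$ be the squared error losses of $\hat{\boldsymbol\mu}^S,\hat{\boldsymbol\mu}^F$, and let $R_S,R_F$ be their expectations. We have $T>1$ and $d\rho(T,0)\le2T^{-3}$. So (A.1) and (A.2) give
$$\min_{0\le t\le T}\sum_i\rho(t,\mu_i)\le\tilde R+2,\qquad R_F\le2T^{-3}+2T^2\kappa. \tag{A.5}$$

**Proposition 1.** *For every even $d\ge2$ and every $\boldsymbol\mu\in\mathbb R^d$,*
$$\sqrt{R_S}\le\sqrt{\tilde R}+cT^4,$$
*where $c$ is an absolute constant.*

*Proof.* Put
$$G=U_{I'}(t_I)+U_I(t_{I'}),\qquad U=U_I+U_{I'},\qquad D=U_I-U_{I'}.$$
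Apply (2) to each term of $G$, conditionally on the split and on the half that chose the threshold. This gives $R_S=EG$. For any $t\in[0,T]$ we have $U(t)\ge U_I(t_I)+U_{I'}(t_{I'})$, and so
$$G-U(t)\le D(t_{I'})-D(t_I).$$

List the coordinates in decreasing order of $|x_i|$, marking those in $I$ with $+1$ and the others with $-1$. Because the split is independent of $\mathbf x$, the marks are distributed as in (C). Let $k(v)=\#\{i:|x_i|>v\}$. From
$$u(t,x)=-1+2\cdot\mathbf 1\{|x|>t\}+\int_0^t2v\,\mathbf 1\{|x|>v\}\,dv$$
we obtain $D(t)=2S_{k(t)}+\int_0^t2vS_{k(v)}\,dv$. The difference $D(t_{I'})-D(t_I)$ involves $S_k$ only for $k\le K:=k(t_I\wedge t_{I'})$. Therefore
$$G-U(t)\le(4+T^2)M\sqrt K,\qquad0\le t\le T. \tag{A.6}$$

Let $V$ be the number of nonzero coordinates of $\hat{\boldsymbol\mu}^S$. Each half contains at least $(K-|S_K|)/2$ of the $K$ largest observations. In the half that receives the smaller threshold, all of these survive. Hence $K\le2V+M\sqrt K$, which implies $K\le4V+M^2$. Applying (A.3) with the same conditioning as before gives $EV\lesssim T^2R_S$. With (A.4), this yields $EK\lesssim T^2(R_S+1)$.

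Take expectations in (A.6) at the best fixed $t\in[0,T]$. By Cauchy–Schwarz, (A.4), and (A.5),
$$R_S\le\tilde R+2+cT^4\sqrt{R_S+1}.$$
Thus $a=\sqrt{R_S+1}\ge1$ satisfies $a^2\le\tilde R+c'T^4a$, whence $a\le\sqrt{\tilde R}+c'T^4$. ∎

**Proposition 2.** *(a) For every $\boldsymbol\mu$, $E[\Lambda_F;A]\lesssim b$. (b) If $\|\boldsymbol\mu\|^2\le1+b/3$, then $E[\Lambda_S;A^c]\lesssim1/d$.*

*Proof.* Write $m=\|\boldsymbol\mu\|^2$.

(a) By (A.1), $\Lambda_F\le m+\|\eta_T(\mathbf z)\|^2$, so $E[\Lambda_F;A]\le mP(A)+2$. This suffices if $m\le2b$. The variable $\|\mathbf x\|^2$ has mean $d+m$ and variance $2d+4m$. So for $m>2b$, Chebyshev's inequality and (4) give
$$mP(A)\le4(2d+4m)/m\le4d/b+16\lesssim b.$$

(b) Take $\lambda=\gamma_d/12\le1/4$. Markov's inequality for $e^{\lambda\|\mathbf x\|^2}$ gives
$$\log P(A^c)\le-\frac d2\log(1-2\lambda)+\frac{\lambda m}{1-2\lambda}-\lambda(d+b)\le2d\lambda^2+2\lambda m-\lambda b\le\frac12-\frac{d\gamma_d^2}{72}.$$
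By (4), this bound on $P(A^c)$ decreases faster than any power of $d$. The error in coordinate $i$ is at most $|z_i|+T$, so $(E\Lambda_S^2)^{1/2}\lesssim dT^2$. Now apply Cauchy–Schwarz. ∎

### Proof of Theorem 4

The risk equals $E[\Lambda_F;A]+E[\Lambda_S;A^c]$.

If $\kappa<1$, then $\|\boldsymbol\mu\|^2=\kappa\lesssim b\wedge\kappa$. By (A.5) and Proposition 2(b), the risk is at most
$$R_F+c/d\lesssim T^2(b\wedge\kappa)+T^{-3}.$$

If $\kappa\ge1$, then $R_F\lesssim T^2\kappa$, and Proposition 2(a) gives $E[\Lambda_F;A]\lesssim T^2(b\wedge\kappa)$. Also $\tilde R\le d\wedge R_F$, so $1+\sqrt{\tilde R}\lesssim T(b\wedge\kappa)$. Proposition 1 now gives
$$E[\Lambda_S;A^c]\le R_S\le\tilde R+cT^8(b\wedge\kappa).$$
Since $T^2=2\log d$, both cases imply (6). ∎

### Proof of Theorem 3

Put $n=(C/\varepsilon)^{2/(2\sigma+1)}$, $\bar p=p\wedge2$, and $\beta=\bar p(\sigma+1/2)-1$. The hypothesis on $\sigma$ says exactly that $\beta>0$.

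At level $j$, let $d=2^j$ and $\boldsymbol\mu_j=\theta_j/\varepsilon$. For $\theta\in\Theta$ we have $d^{-1/p}\|\boldsymbol\mu_j\|_p\le(n/d)^{\sigma+1/2}$. Monotonicity of power means gives
$$\kappa(\boldsymbol\mu_j)\le\sum_k|\mu_{j,k}|^{\bar p}\le n(n/d)^\beta. \tag{A.7}$$
Splitting the following sum at $2^j=n^{1+\gamma}$ leaves two geometric series with polynomial weights:
$$\sum_{j\ge1}j^4\min\{2^{j(1-\gamma)},\,n(n2^{-j})^\beta\}\lesssim(\log n)^4\bigl(n^{1-\gamma^2}+n^{1-\beta\gamma}\bigr)=o(n). \tag{A.8}$$
Summing (6) over levels therefore gives, uniformly on $\Theta$,
$$E\|\hat\theta^*-\theta\|^2\le\varepsilon^2\sum_{j\ge L}\tilde R(\boldsymbol\mu_j)+o(\varepsilon^2n)\le R_T^*+o(\varepsilon^2n).$$

Finally, $\Theta$ contains the sequence that equals $\varepsilon$ on the level with $n/2<2^j\le n$ and vanishes elsewhere. Hence $R_T^*\ge\frac12\varepsilon^2n\inf_t\rho(t,1)$. The infimum is positive, because $\rho(t,1)$ is positive, continuous in $t$, and tends to 1 as $t\to\infty$. This proves (5). ∎

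### Proof of Theorems 1 and 2

We first bound the discrete coefficients of $f$.

**Lemma 1.** *Assume (W), $1\le p,q\le\infty$, and $1/p<\sigma<r$. After a bounded number of indices $k$ are removed from each level, every $f\in B^\sigma_{p,q}(C)$ satisfies*
$$\|(w_{j,k})_k\|_p\lesssim\sqrt N\,2^{-j(\sigma+1/2-1/p)}. \tag{A.9}$$

*Proof.* Let $\ell=2B2^{-j}$ and $X=[0,1-r^2\ell]$. Remove the exceptional indices of (W) and those with $Q_{j,k}\not\subset X$. Their number is bounded. (If $r^2\ell\ge1$, the whole level has bounded size and is removed.)

For the remaining indices, (W) and Cauchy–Schwarz give $|w_{j,k}|\lesssim\sqrt{N2^{-j}}\,e_k$. Here $e_k$ is the error of best uniform approximation to $f$ on $Q_{j,k}$ by polynomials of degree less than $r$. It suffices to show that $\|(e_k)\|_p\lesssim\ell^{\sigma-1/p}$.

For $0<h\le\ell$, define on $X$ the Steklov mean
$$f_h(t)=f(t)-\int_{[0,1]^r}\Delta^{(r)}_{h(v_1+\dots+v_r)}f(t)\,dv.$$
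Its $r$th derivative is $\sum_{i=1}^r\pm\binom ri(ih)^{-r}\Delta^{(r)}_{ih}f$. For uniform $v$, the density of $h(v_1+\dots+v_r)$ is at most $1/h$. So, with norms taken over $X$,
$$\|f-f_h\|_p+h^r\|f_h^{(r)}\|_p\lesssim\frac1h\int_0^{rh}\omega(v)\,dv+\sum_{i=1}^r\omega(ih).$$
Hölder's inequality gives $\int_0^a\omega(v)\,dv\le Ca^{\sigma+1}$. By averaging, for each $m\ge0$ there is an $h_m\in[2^{-m-1}\ell,2^{-m}\ell]$ at which the right side is $\lesssim h_m^\sigma$. Thus $f=f_{h_0}+\sum_mg_m$ in $L^p(X)$, where $g_m=f_{h_{m+1}}-f_{h_m}$ satisfies
$$\|g_m\|_p+h_m^r\|g_m^{(r)}\|_p\lesssim h_m^\sigma.$$

Let $Q=Q_{j,k}$. Apply Taylor's formula and the equivalence of norms on polynomials to subintervals of length $h_m$. This gives
$$\|g_m\|_{L^\infty(Q)}\lesssim h_m^{-1/p}\bigl(\|g_m\|_{L^p(Q)}+h_m^r\|g_m^{(r)}\|_{L^p(Q)}\bigr).$$
Since $\sigma>1/p$, the series for $f$ converges uniformly on $Q$. Taylor's formula for $f_{h_0}$ now gives
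$$e_k\le\ell^{r-1/p}\|f_{h_0}^{(r)}\|_{L^p(Q)}+\sum_m\|g_m\|_{L^\infty(Q)}.$$
Take $\ell_p$ norms in $k$. The intervals have bounded overlap, so
$$\|(e_k)\|_p\lesssim\sum_mh_m^{\sigma-1/p}\lesssim\ell^{\sigma-1/p}.\qquad∎$$

For Theorem 2, (A.9) holds directly with $p=\sigma=1$. A Haar coefficient is at most $\sqrt{N2^{-j}}$ times the oscillation of $f$ on its dyadic interval, and at each level these oscillations sum to at most $C$.

*Upper bound.* Put $n=N^{1/(2\sigma+1)}$ and define $\beta$ as before. It is positive in both theorems. Each removed index adds at most 1 to $\kappa$, so (A.9) and the calculation in (A.7) give
$$\kappa(w_j)\lesssim1+n(n/d)^\beta,\qquad d=2^j.$$
By orthogonality, (6), and (A.8),
$$N\,R(\hat{\mathbf f}^*,\mathbf f)\le\sum_{L\le j<J}\tilde R(w_j)+o(n)+O(J^5).$$
When $d\le n$, threshold 0 gives $\tilde R(w_j)\le d$. When $d>n$, take $t^2=4\log(d/n)$ in (A.2) to get
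$$\tilde R(w_j)\le n^2/d+\bigl(1+4\log(d/n)\bigr)\kappa(w_j).$$
These bounds sum to $O(n+J^2)$. So the risk is $O(n/N)=O(N^{-2\sigma/(2\sigma+1)})$, uniformly over the class.

*Lower bound.* Let $m$ be the power of 2 in $(n/2,n]$, and let $\varphi\ne0$ be smooth with compact support in $(0,1)$. For signs $\xi_k$, set
$$f_\xi(t)=a\,m^{-\sigma}\sum_{k=0}^{m-1}\xi_k\varphi(mt-k).$$
Then $\omega(h)\lesssim am^{-\sigma}\min\{1,(mh)^r\}$. For a small fixed $a>0$, every $f_\xi$ therefore lies in $B^\sigma_{p,q}(C)$. For Theorem 2, where $\sigma=1$, the total variation of $f_\xi$ is $a$ times that of $\varphi$, and so is at most $C$ for small $a$.

The sample vectors of the $m$ bumps are orthogonal. Their common squared norm is $\asymp Nm^{-2\sigma-1}\asymp1$, since $N/m\to\infty$. Under independent uniform signs, the problem splits into $m$ problems of estimating $\pm\nu$ in unit Gaussian noise, with $\nu\asymp1$. Each has Bayes risk bounded away from zero. The minimax risk is thus at least $cm/N\asymp N^{-2\sigma/(2\sigma+1)}$. ∎

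### Noncompact Bodies

To cover the rest of the printed range of DJ's Theorem 3, we check (5) for cutoff (b) when $\sigma\le(1/p-1/2)_+$.

Let $\mathbf e_j$ be a unit vector in $\ell_2$ supported on level $j$: a single spike if $p\le2$, and constant on the level if $p>2$. Its Besov norm is $2^{j(\sigma-(1/p-1/2)_+)}\le1$.

Thresholds with finite risk at $\theta=0$ must tend to infinity. Also $|E\eta_t(\mu+z)|\le|\mu|P(|z|>t-|\mu|)$, by differentiation in $\mu$. So for any finite sequence $(a_m)$, the squared bias at $\sum_ma_m\mathbf e_{j+m}$ tends to $\sum a_m^2$ as $j\to\infty$. It follows that $R_T^*=\infty$ unless $\sigma=(1/p-1/2)_+$ and $q\le2$. In that remaining case, $R_T^*\ge C^2\ge\|\theta\|^2$ throughout $\Theta$.

By (A.1), the loss of $\hat{\boldsymbol\mu}^*$ at one level is at most
$$\|\boldsymbol\mu\|^2+\|\eta_T(\mathbf z)\|^2+(\Lambda_S-\|\boldsymbol\mu\|^2)_+\mathbf 1_{A^c}.$$
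The middle terms have summable means. It suffices to show that the means of the last terms sum to $o(\varepsilon^{-2})$. At levels with $b\ge3C^2/\varepsilon^2$, Proposition 2(b) bounds them by $c/d$. At the other levels, write
$$\Lambda_S-\|\boldsymbol\mu\|^2=(\Lambda_S-G)+(G-U(T))+(U(T)-R_F)+(R_F-\|\boldsymbol\mu\|^2).$$
The third term is a sum of independent centered variables of variance $O(T^4)$. So is each half of the first term, given the split and the other half. The second term is at most $(4+T^2)M\sqrt d$ by (A.6), and the fourth is at most 2. The positive part therefore has mean $O(T^3\sqrt d)$. These levels have $d\lesssim\varepsilon^{-2/(1-\gamma)}$, and $\gamma<1/2$, so their total is $o(\varepsilon^{-2})$. ∎
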